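# A Sharp Factor of Two in the Bias-Variance Tradeoff of Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan et al. (2025) showed that, under local misspecification, integrated estimation-optimization (IEO) lies between sample average approximation (SAA) and estimate-then-optimize (ETO) in the bias and variance components of regret. We extend this comparison from three methods to all procedures and determine the exact bias-variance frontier. IEO is on the frontier only when two matrices commute. Otherwise, a data-driven combination of IEO and SAA reduces squared bias, total variance and expected regret by a constant factor, for every direction and size of local misspecification. We find the best factor for each problem and prove that it never exceeds two. A two-product newsvendor problem shows that two is sharp. We then give a necessary and sufficient condition for IEO to be improvable in first-order stochastic dominance. Such an improvement is impossible with one model parameter, but can occur with two parameters and three decision variables.

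## 1 Introduction

In data-driven stochastic optimization, one minimizes an expected cost $\mathbb E_Q[c(w,z)]$ using a sample from the unknown distribution $Q$. SAA minimizes the empirical cost. ETO fits a parametric model by maximum likelihood and optimizes under the fit. IEO picks the parameter whose induced decision has the least empirical cost.

Lan et al. (2025) compare these methods when $Q$ is at distance of order $n^{-1/2}$ from the model. Their main theorem gives Gaussian limits in which bias increases from SAA to IEO to ETO, while variance decreases. This suggests that each method pays in one component for what it gains in the other. A comparison of three methods, however, cannot show that the payment is necessary.

We determine when it is necessary. Theorem 1 finds the least variance compatible with any given quadratic bias budget, over all procedures, linear or not. SAA and ETO are the endpoints of this frontier. Theorem 2 shows that IEO is generally off the frontier, and measures exactly how far. Its expected regret can be multiplied by a constant $\kappa^*\le1$ simultaneously for all local misspecifications, and by no smaller constant. The infimum of $\kappa^*$ over problems is exactly $1/2$.

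Theorem 3 treats the entire regret distribution. Here improvement is harder, because the upper and lower tails impose different constraints on a competitor. We identify precisely when both can be met. Table 1 summarizes the conclusions, using matrices defined in Section 3.

| Requirement at every local misspecification | Achievable exactly when | Smallest $(d_\theta,d_w)$ |
|---|---|---|
| Expected regret at most $\kappa$ times that of IEO, for some $\kappa<1$ | $C\Pi\ne\Pi C$ | $(1,2)$ |
| The same, for some $\kappa<1/2$ | never | none |
| Regret stochastically smaller than that of IEO (regular procedures) | $\Pi_\perp\Delta L\ne0$ or $\operatorname{rank}(\Delta L)\ge3$ | $(2,3)$ |

*Table 1: When IEO can be improved at no statistical cost.*

### 1.1 Related Works

**Data-Driven Stochastic Optimization.** Elmachtoub et al. (2023) order the three methods by stochastic dominance under correct specification and under fixed misspecification. Elmachtoub et al. (2025) give finite-sample comparisons. We take the local framework and the projection form of the influence functions from Lan et al. (2025). Lam and Wang (2026) obtain first-order gains over SAA by using correct side information as a control variate. Yang and Yuan (2026) study the local minimax optimality of SAA for linear costs. Our benchmark is IEO, whose bias varies with the misspecification.

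**Local Misspecification.** Bonhomme and Weidner (2022) minimize worst-case error over a neighborhood of known size, and Armstrong, Kline and Sun (2023) adapt to an unknown size. Sarfati and Vilfort (2026) use a linear adjustment to reduce both variance and worst-case bias for a fixed target. Hansen (2016) improves an unrestricted estimator by shrinkage toward a restricted one. Our comparisons hold direction by direction, and the target moves with the distribution.

**Admissibility.** Cohen (1966) showed that nonsymmetric linear estimators of a normal mean with identity covariance are inadmissible. This is the qualitative phenomenon behind Theorem 2, to which we add the exact factor and its sharp universal bound. Theorem 1 uses the classical duality between linear rules and Gaussian priors (Pinsker, 1980; Pilz, 1986); see Low (1995) for scalar bias-variance frontiers.

Hwang (1985) developed the theory of stochastic domination of estimators. Brown and Hwang (1989) proved that least squares cannot be stochastically improved in the isotropic case, but can be in some anisotropic cases. Condition (b) of Theorem 3 is a Stein effect of that kind, and its proof uses the idea of Brown (1975) of improving under many weighted losses at once. Condition (a) is a different mechanism, available because IEO is biased. The converse adapts the method of Blyth (1951), with priors as in Brown (1971).

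## 2 Settings and Methodologies

### 2.1 Data-Driven Stochastic Optimization

Decisions lie in an open set $\Omega\subset\mathbb R^{d_w}$. The model is $\{P_\theta\}$ with $\theta\in\mathbb R^{d_\theta}$, and $w_\theta$ minimizes $\mathbb E_{P_\theta}[c(w,z)]$. Fix $\theta_0$ and put $w_0=w_{\theta_0}$. Let $V$ be the Hessian of $w\mapsto\mathbb E_{\theta_0}[c(w,z)]$ at $w_0$. Let $s$ be the score and $\mathcal I$ the Fisher information at $\theta_0$.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $\preceq$ and $\preceq_{\rm st}$ denote the semidefinite and first-order stochastic orders, and $\operatorname{col}$ denotes a column space.

### 2.2 Three Data-Driven Methods

Let $\hat v(w)=n^{-1}\sum_i c(w,z_i)$. The decision $\hat w^{\rm SAA}$ minimizes $\hat v$ over $\Omega$, and $\hat w^{\rm IEO}$ minimizes it over $\{w_\theta\}$. The decision $\hat w^{\rm ETO}$ is $w_{\hat\theta}$, where $\hat\theta$ is the maximum likelihood estimator.

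### 2.3 Local Misspecification

Let $\mathcal U$ be a linear space of mean-zero functions in $L_2(P_{\theta_0})$. For each $u\in\mathcal U$, fix a path $Q_{t,u}$ through $P_{\theta_0}$ that is differentiable in quadratic mean with score $u$. The path for $u=0$ is constant. In the *balanced regime* the sample has law $Q_u^n=Q_{n^{-1/2},u}^{\otimes n}$. Thus $u$ encodes both the direction and the size of the misspecification. Let $w_n^*$ be the optimal decision under $Q_{n^{-1/2},u}$, and let $R_n(w)$ be the excess expected cost of $w$ over $w_n^*$.

**Definition 1 (Procedures).** A *procedure* is a sequence of decisions $\hat w_n$ such that, for each $u\in\mathcal U$, the error $\sqrt nV^{1/2}(\hat w_n-w_n^*)$ has a limit $\xi_u$ in distribution under $Q_u^n$. It is *regular* if, for each $u$, the law of $\xi_{u+\beta^\top s}$ does not depend on $\beta\in\mathbb R^{d_\theta}$.

Regularity says that moving the truth along the model leaves the error law unchanged. It excludes rules that shrink toward the unknown point $w_0$. Only Theorem 3 needs it.

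## 3 Main Results

With moments taken under $P_{\theta_0}$, define

$$\psi=-V^{-1/2}\nabla_wc(w_0,z),\qquad J=\mathbb E[\psi s^\top],\qquad \psi_1=J\mathcal I^{-1}s,\qquad \psi_2=\psi-\psi_1,$$

$$A=\operatorname{var}\psi_1,\qquad \Delta=\operatorname{var}\psi_2,\qquad C=\operatorname{var}\psi=A+\Delta .$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{col}J$, and put $\Pi_\perp=I-\Pi$. Then $A$ is positive definite on $\operatorname{col}\Pi$, and $\Pi_\perp A=0$.

**Assumption 1.**

1. $V$ and $\mathcal I$ are positive definite, $J$ has rank $d_\theta\ge1$, and $\mathcal U$ contains the coordinates of $s$ and $\psi$.
2. Under $P_{\theta_0}^{\otimes n}$, we have $\sqrt nV^{1/2}(\hat w^\square-w_0)=n^{-1/2}\sum_i\psi^\square(z_i)+o_P(1)$, where $\psi^{\rm SAA}=\psi$, $\psi^{\rm IEO}=\Pi\psi$ and $\psi^{\rm ETO}=\psi_1$.
3. For each $u\in\mathcal U$, we have $\sqrt nV^{1/2}(w_n^*-w_0)\to\mathbb E[u\psi]$. Also, $nR_n(w_n^*+n^{-1/2}x)\to\frac12x^\top Vx$ uniformly on compact sets.

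These are the expansions from which Lan et al. (2025) derive their Theorem 1. We assume them throughout. The limiting regret of a procedure is then $\mathbb G_u=\frac12|\xi_u|^2$. As in their work, expected regret means $\mathbb E\mathbb G_u$.

Put $\mu=\mu(u)=\mathbb E[u\psi_2]$, which ranges over $\operatorname{col}\Delta$. Let $N\sim\mathcal N(0,A)$ and $D\sim\mathcal N(0,\Delta)$ be independent, and set

$$S=N+D,\qquad Y=\mu+D,\qquad Y_n=\sqrt nV^{1/2}(\hat w^{\rm SAA}-\hat w^{\rm ETO}).$$

**Lemma 1 (Limit Experiment).**

(i) Under $Q_u^n$, $Y_n$ and the three errors converge jointly to $Y$ and

$$\xi^{\rm SAA}_u=S,\qquad \xi_u^{\rm IEO}=\Pi S-\Pi_\perp\mu=S-\Pi_\perp Y,\qquad \xi_u^{\rm ETO}=N-\mu .$$

(ii) Write $N=J\mathcal I^{-1}Z$ with $Z\sim\mathcal N(0,\mathcal I)$. Every procedure has a Markov kernel with the following property. For all $u=\beta^\top s+a^\top\psi_2$, the error $\xi_u$ has the law of $T+N-\mu$, where $T$ is drawn from the kernel given $(Z+\mathcal I\beta,Y)$.

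(iii) For a regular procedure, the kernel depends on $Y$ only. If moreover $T=\Pi Y$ almost surely at $u=0$, then $\xi_u$ has the law of $\xi^{\rm IEO}_u$ for all $u\in\mathcal U$.

Part (i) is the limit theorem of Lan et al. in joint form. It shows that the three methods are regular.

### 3.1 Balanced Misspecification

For each of the three methods, $2\mathbb E\mathbb G_u$ has the form $v+|M\mu|^2$, a total variance plus a squared bias. The next theorem describes all achievable guarantees of this form.

**Theorem 1 (Bias-Variance Frontier).** Let $M\in\mathbb R^{d_w\times d_w}$. Some procedure satisfies $2\mathbb E\mathbb G_u\le v+|M\mu|^2$ for all $u\in\mathcal U$ if and only if

$$v\ge v^*(M):=\operatorname{tr}A+\min_{\|U\|\le1}\|(I-UM)\Delta^{1/2}\|_F^2 .$$

For a minimizer $U$, the rule $\hat w^{\rm SAA}+V^{-1/2}UMV^{1/2}(\hat w^{\rm ETO}-\hat w^{\rm SAA})$ has $\operatorname{tr}\operatorname{var}\xi_u=v^*(M)$ and $|\mathbb E\xi_u|\le|M\mu|$ for all $u$.

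SAA attains $v^*(0)=\operatorname{tr}C$, and ETO attains $v^*(I)=\operatorname{tr}A$. To locate IEO, put $p^2=\operatorname{tr}(\Pi C\Pi)$ and $q^2=\operatorname{tr}(\Pi_\perp C\Pi_\perp)$ with $p,q\ge0$. Consider the convex program

$$\kappa^*=\min_{W\in\mathbb R^{d_w\times d_w}}\max\Big\{\|W\|^2,\ \ p^{-2}\|(I-W\Pi_\perp)C^{1/2}\|_F^2\Big\}.\tag{1}$$

**Theorem 2 (Optimal Uniform Improvement of IEO).**

(i) For a minimizer $W$ of (1), the regular procedure

$$\hat w^W=\hat w^{\rm SAA}+V^{-1/2}WV^{1/2}(\hat w^{\rm IEO}-\hat w^{\rm SAA})\tag{2}$$

satisfies, for every $u\in\mathcal U$,

$$|\mathbb E\xi_u|^2\le\kappa^*|\mathbb E\xi_u^{\rm IEO}|^2,\qquad \operatorname{tr}\operatorname{var}\xi_u\le\kappa^*\operatorname{tr}\operatorname{var}\xi_u^{\rm IEO},\qquad \mathbb E\mathbb G_u\le\kappa^*\,\mathbb E\mathbb G_u^{\rm IEO}.$$

The same holds when (1) and (2) are computed from consistent estimates of $V$, $C$ and $\Pi$.

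(ii) If $\kappa<\kappa^*$, no procedure satisfies $\mathbb E\mathbb G_u\le\kappa\,\mathbb E\mathbb G_u^{\rm IEO}$ for all $u$.

(iii) We have

$$\frac12\le\frac{p^2+q^2}{(p+q)^2}\le\kappa^*\le1-\frac34\,\frac{\|\Pi C\Pi_\perp\|_F^2}{(\operatorname{tr}C)^2}.$$

Moreover, $\kappa^*=1$ if and only if $C\Pi=\Pi C$. The infimum of $\kappa^*$ over problems is $1/2$, already for $d_\theta=1$ and $d_w=2$.

Rule (2) requires no bound on the misspecification and no tuning parameter. When the matrices are continuous in $\theta$, one can evaluate them at the maximum likelihood estimate.

**Remark 1.** Theorem 1 of Lan et al. states the variance ordering between SAA and IEO in the semidefinite order. This amounts to $\Pi C\Pi\preceq C$, which holds exactly when $C\Pi=\Pi C$. Indeed, the quadratic form of $C-\Pi C\Pi$ vanishes on $\operatorname{col}\Pi$, so semidefiniteness forces $\Pi_\perp C\Pi=0$. The converse is immediate. Their regret comparisons are unaffected, since $|\Pi S|\le|S|$.

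We now ask for improvement at every quantile of regret. Let $\lambda_0$ be the largest eigenvalue of $\Pi C\Pi$, with eigenspace $\mathcal T$. Let $\mathcal L$ be the orthogonal complement of $\mathcal T$ in $\operatorname{col}\Pi$, and let $L$ be the orthogonal projection onto $\mathcal L$.

**Theorem 3 (Stochastic Dominance over IEO).** Consider the conditions

$$\text{(a)}\ \ \Pi_\perp\Delta L\ne0,\qquad\qquad\text{(b)}\ \ \operatorname{rank}(\Delta L)\ge3 .$$

(i) If (a) or (b) holds, there is a bounded continuous map $\Gamma$ such that the regular procedure $\hat w^{\rm IEO}+n^{-1/2}V^{-1/2}\Gamma(Y_n)$ satisfies

$$\mathbb P(\mathbb G_u\le t)>\mathbb P(\mathbb G_u^{\rm IEO}\le t)\qquad\text{for all }u\in\mathcal U\text{ and all }t>\tfrac12|\Pi_\perp\mu|^2 .$$

For other $t$ the right side is zero, so $\mathbb G_u\preceq_{\rm st}\mathbb G_u^{\rm IEO}$.

(ii) If neither condition holds, every regular procedure with $\mathbb G_u\preceq_{\rm st}\mathbb G_u^{\rm IEO}$ for all $u$ has the same limiting error law as IEO for all $u$.

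Under (a), the gap between SAA and IEO is correlated with the error of IEO in a direction of $\mathcal L$. A small gap can be used as a control variate, and a large gap can be used to remove bias. The same correlation with $\mathcal T$ is of no use. To match the lower tail of IEO's regret, a competitor must often leave the bias uncorrected. On that event, any correction along $\mathcal T$ makes the upper tail heavier.

In particular, IEO cannot be stochastically improved by a regular procedure when $d_\theta=1$, since then $L=0$.

### 3.2 Severe and Mild Misspecification

The gain of rule (2) persists when the perturbation has size $n^{-\alpha}$ with $\alpha\ne1/2$, under the assumptions Lan et al. impose in those regimes.

For $\alpha<1/2$, their Theorem 3 gives $n^\alpha V^{1/2}(\hat w^{\rm SAA}-w_n^*)\to0$ and $n^\alpha V^{1/2}(\hat w^{\rm IEO}-w_n^*)\to-\Pi_\perp\mu$ in probability. By linearity, the limit for $\hat w^W$ is $-W\Pi_\perp\mu$. Its squared norm is at most $\kappa^*$ times that for IEO.

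For $\alpha>1/2$, the likelihood ratio tends to one and $\sqrt n(w_n^*-w_0)\to0$. The limits are therefore those of Section 3.1 at $u=0$.

## 4 Newsvendor Examples

Let $c(w,z)=\sum_j[a(w_j-z_j)^++d(z_j-w_j)^+]$ with $a,d>0$. The model has independent demands $z_j\sim\mathcal N((K\theta)_j,\sigma_j^2)$, with known $\sigma_j$ and a known matrix $K$ of full column rank. Assumption 1 holds for exponential tilts in the span of $s$ and $\psi$, by the usual expansions for quantile estimators. The matrix $V$ is proportional to $\operatorname{diag}(1/\sigma_j)$, and $\operatorname{var}\nabla_wc=ad\,I$. Hence, for a constant $c_0>0$,

$$C=c_0\operatorname{diag}(\sigma_j),\qquad \operatorname{col}\Pi=\operatorname{col}\big(\operatorname{diag}(\sigma_j^{-1/2})K\big).$$

**Example 1 (Equal variances).** The experiments of Lan et al. have $\sigma_j=1$. Then $\kappa^*=1$ and $L=0$, so neither kind of improvement is available.

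**Example 2 (The factor two).** Take $\sigma=(1,\varepsilon^2)$ and $K=(1,\varepsilon)^\top$, so that $\Pi$ projects onto $(1,1)^\top$. Order product 1 as IEO prescribes and product 2 as SAA prescribes. In the limit this is rule (2) with $W=\operatorname{diag}(1,0)\Pi_\perp$, for which $\|W\|^2=1/2$.

The centered error is $((S_1+S_2)/2,\,S_2)$. Its total variance is $c_0(1+5\varepsilon^2)/4$, while $p^2=c_0(1+\varepsilon^2)/2$. Thus

$$\kappa^*\le\frac{1+5\varepsilon^2}{2+2\varepsilon^2}\longrightarrow\frac12\qquad(\varepsilon\to0).$$

Expected regret is nearly halved at every $u$, although Theorem 3 rules out a stochastic improvement.

**Example 3 (Two parameters).** Take three products with means $(\theta_1,\theta_2,\theta_2)$ and $\sigma_2\ne\sigma_3$. If $\sigma_1>\max(\sigma_2,\sigma_3)$, then $\mathcal L$ is spanned by $(0,\sigma_2^{-1/2},\sigma_3^{-1/2})^\top$. The matrix $C$ maps this vector outside $\operatorname{col}\Pi$, so (a) holds. If $\sigma_1<\min(\sigma_2,\sigma_3)$, then $\mathcal L$ is the first coordinate axis, and neither condition holds.

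## 5 Conclusions and Discussions

IEO is generally not an efficient compromise between SAA and ETO. Its uniform inefficiency in expected regret is exactly $1/\kappa^*\le2$, and it can be removed by combining IEO with SAA. Improving every quantile is possible under the exact condition of Theorem 3.

Theorem 3(i) is an existence result. Its map depends on the population matrices, and we have not optimized the gain, which may be small. All results are asymptotic and concern unconstrained problems of fixed dimension. Finite-sample and constrained versions are left for future work.

## A Additional Technical Details

Symbols introduced in a proof are local to it. The positive constants $c$ and $K$ may change between occurrences.

The first lemma expands a Gaussian ball probability with an error that is uniform in the radius. Let $m\ge1$ and $\lambda_0>\lambda_1,\dots,\lambda_m>0$. Let $X_i\sim\mathcal N(0,\lambda_i)$ and $\eta\sim\mathcal N(0,1)$ be independent. Put $\tilde X=(X_1,\dots,X_m)$, $X=(X_0,\tilde X)$ and $\zeta=(\tilde X,\eta)$. Define

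$$a(r)=r^{m+1}\quad(0<r\le1),\qquad a(r)=r^{-1}e^{-r^2/(2\lambda_0)}\quad(r>1).$$

**Lemma 2 (Uniform Expansion).** There are constants $c,K$, depending only on the $\lambda_i$, and weights $\omega_i(r)\in[c\,a(r),K\,a(r)]$ with the following property.

Let $r>0$, $\sigma\in\{-1,1\}$ and $0<\delta\le1$. For $x=(x_0,\tilde x,\eta)\in\mathbb R^{m+2}$, put $\ell=1+|x-x^*|$, where $x^*=(\sigma r,0,0)$. Let $v=(0,v_1,\dots,v_m)$ be a smooth function of $x$ with

$$|v|+\|\nabla v\|\le\min\{\tfrac12,\delta\ell^3\},\qquad\|\nabla^2v\|\le\delta^2\ell^3 .$$

Then

$$\Big|\mathbb P(|X+v(X,\eta)|\le r,\ \sigma X_0>0)-\tfrac12\mathbb P(|X|\le r)+\sum_{i=1}^m\omega_i(r)\,\partial_iv_i(x^*)\Big|\le K\delta^2a(r).$$

*Proof.* Let $\varphi$ be the density of $(X,\eta)$. Let $\langle f\rangle$ be $r^{-1}$ times the integral of $f\varphi$ over $\eta\in\mathbb R$ and over the hemisphere $x_0^2+|\tilde x|^2=r^2$, $\sigma x_0>0$. Parametrizing the hemisphere by $\tilde x$ gives

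$$\langle f\rangle=\text{const}\cdot e^{-r^2/(2\lambda_0)}\int_{\mathbb R}\int_{|\tilde x|<r}f\,\frac{\exp(-\sum_jb_jx_j^2-\eta^2/2)}{\sqrt{r^2-|\tilde x|^2}}\,d\tilde x\,d\eta,\qquad b_j=\frac1{2\lambda_j}-\frac1{2\lambda_0}>0 .$$

Put $\omega_i(r)=\langle x_i^2\rangle$. For each fixed $K_1\ge0$,

$$c\,a(r)\le\omega_i(r)\le\langle x_i^2e^{K_1|\zeta|}\rangle\le K\,a(r).\tag{3}$$

For $r\le1$, this follows by scaling $\tilde x$ by $r$. For $r>1$, the lower bound comes from $|\tilde x|\le1/2$. For the upper bound, the square root is at least $r/2$ on $|\tilde x|\le r/2$. The remaining region contributes at most $Kr^{m-1}e^{-cr^2}$ to the double integral.

Give $v$ a zero $\eta$-component. For $\tau\in[0,1]$, the map $x\mapsto x+\tau v(x)$ is a diffeomorphism. Write $x'$ for the preimage of $x$. The image of the Gaussian law has density $\varphi\Lambda_\tau$, where

$$\log\Lambda_\tau(x)=\sum_{j=1}^m\frac{x_j^2-x_j'^2}{2\lambda_j}-\log\det(I+\tau\nabla v(x')).$$

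This density satisfies the continuity equation $\partial_\tau(\varphi\Lambda_\tau)=-\operatorname{div}(\varphi F_\tau)$, with $F_\tau(x)=\Lambda_\tau(x)v(x')$. Apply the divergence theorem to the half-ball, for each $\eta$. There is no flux through the flat face because $v_0=0$. So the difference of probabilities in the lemma equals

$$-\int_0^1\sum_{i=1}^m\langle x_iF_{\tau,i}\rangle\,d\tau.\tag{4}$$

Write $\lesssim$ for an inequality up to a factor $Ke^{K\ell}$. Since $|x-x'|\le1/2$, the hypotheses give $|x-x'|\lesssim\delta$ and $\|\partial x'/\partial x-I\|\lesssim\delta$. Hence $|\log\Lambda_\tau|+|\nabla\log\Lambda_\tau|\lesssim\delta$. Also $|\log\Lambda_\tau|\le K\ell$, so $|\Lambda_\tau-1|+|\nabla\Lambda_\tau|\lesssim\delta$.

The product rule now gives $|\partial_iF_{\tau,i}(x)-(\partial_iv_i)(x')|\lesssim\delta^2$. Using the bound on $\nabla^2v$ between $x'$ and $x^*$, we obtain

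$$|\partial_iF_{\tau,i}(x)-\partial_iv_i(x^*)|\lesssim\delta^2.\tag{5}$$

Let $x^{i,t}$ be $x$ with $x_i$ replaced by $tx_i$. Reflection symmetry in $x_i$ gives

$$\langle x_iF_{\tau,i}\rangle=\Big\langle x_i^2\cdot\frac12\int_{-1}^1\partial_iF_{\tau,i}(x^{i,t})\,dt\Big\rangle .$$

On the hemisphere, $|x_0-\sigma r|\le|\tilde x|$, so $|x^{i,t}-x^*|\le2|\zeta|$. Substituting (5) and (3) into (4) proves the lemma. ∎

The second lemma supplies a vector field whose weighted divergence is positive for a whole range of weights.

**Lemma 3 (A Shrinkage Field).** For each $M\ge1$ there are constants $c,K$ and a smooth map $\gamma:\mathbb R^3\to\mathbb R^3$ such that, for all $y$ and all $\omega\in[1,M]^3$,

$$\|\nabla^j\gamma(y)\|\le K(1+|y|)^{-1-j}\quad(j=0,1,2),\qquad \sum_i\omega_i\,\partial_i\gamma_i(y)\ge c(1+|y|)^{-2}.$$

*Proof.* Put $\rho_0=(120M)^3$, $\beta=1/(100\log\rho_0)$ and $\vartheta=1/(100\rho_0)$. Define

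$$s_j=\big(y_j^2+\vartheta^2(1+|y|^2)\big)^{1/2},\qquad \bar s=\Big(\sum_js_j^\beta\Big)^{1/\beta},\qquad\gamma_i=y_i\,s_i^{-1/3}\,\bar s^{-5/3}.$$

Replacing the $1$ in $s_j$ by $y_0^2$ gives a smooth function on $\mathbb R^4\setminus\{0\}$ that is homogeneous of degree $-1$. This proves the derivative bounds.

Let $\pi_j=(s_j/\bar s)^\beta$ and $\rho_i=s_i/s_{\min}$, where $s_{\min}=\min_js_j$. Differentiation gives $\partial_i\gamma_i=s_i^{-1/3}\bar s^{-5/3}B_i$, where

$$B_i=1-\frac{(1+\vartheta^2)y_i^2}{3s_i^2}-\frac53\Big(\frac{\pi_iy_i^2}{s_i^2}+\sum_j\frac{\pi_j\vartheta^2y_i^2}{s_j^2}\Big)\ge\frac23-\frac53\big(\pi_i+\min\{1,\vartheta^2\rho_i^2\}\big).$$

Thus $B_i\ge-3$ always. If $\rho_i\le\rho_0$, then $\pi_i\le\rho_0^\beta/3=e^{0.01}/3$, and so $B_i\ge1/10$. One index has $\rho_i=1$, and at most two have $\rho_i>\rho_0$. Therefore

$$\sum_i\omega_i\,\partial_i\gamma_i\ge s_{\min}^{-1/3}\bar s^{-5/3}\Big(\frac1{10}-6M\rho_0^{-1/3}\Big)\ge\frac1{20\bar s^2}.$$

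Finally, $\bar s\le K(1+|y|)$. ∎

## B Proofs

### Proof of Lemma 1

Quadratic mean differentiability gives, under $P_{\theta_0}^{\otimes n}$, the log-likelihood ratio $n^{-1/2}\sum_iu(z_i)-\frac12\mathbb Eu^2+o_P(1)$. This implies contiguity. By Le Cam's third lemma, limits under $Q_u^n$ are obtained by tilting the joint null limit by the limiting likelihood ratio (van der Vaart, 1998, Theorems 6.6 and 7.2).

In particular, $n^{-1/2}\sum_i(\psi_1,\psi_2)(z_i)$ converges under $Q_u^n$ to $(N+\mathbb E[u\psi_1],\,D+\mu)$. Assumption 1 and $\Pi_\perp\psi_1=0$ give (i).

For (ii), the sequence $T_n=\sqrt nV^{1/2}(\hat w_n-\hat w^{\rm ETO})$ is tight under $P_{\theta_0}^{\otimes n}$. Along a subsequence, $(T_n,\,n^{-1/2}\sum_is(z_i),\,n^{-1/2}\sum_i\psi_2(z_i))$ converges to some $(T,Z,D)$, with $Z$ and $D$ independent. For $u=\beta^\top s+a^\top\psi_2$, the error $\xi_u$ has the law of $T+J\mathcal I^{-1}Z-J\beta-\Delta a$ under the tilt

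$$\exp\big(\beta^\top Z+a^\top D-\tfrac12\beta^\top\mathcal I\beta-\tfrac12a^\top\Delta a\big).$$

The tilt shifts $(Z,D)$ by $(\mathcal I\beta,\Delta a)$ and preserves the conditional law of $T$. Since $\mu=\Delta a$, this proves (ii).

For (iii) we follow the usual proof of the convolution theorem. By regularity, for real $t$ and $a$, the entire function

$$\beta\mapsto\mathbb E\exp\big(it^\top(T+J\mathcal I^{-1}Z-J\beta)+a^\top D+\beta^\top Z-\tfrac12\beta^\top\mathcal I\beta\big)$$

is constant on real $\beta$, hence on complex $\beta$. Take $\beta=i(b-\mathcal I^{-1}J^\top t)$ and compare a general real $b$ with $b=0$. This yields

$$\mathbb Ee^{it^\top T+a^\top D+ib^\top Z}=e^{-b^\top\mathcal Ib/2}\,\mathbb Ee^{it^\top T+a^\top D}.$$

Analytic continuation in $a$ shows that $(T,D)$ is independent of $Z$. So the kernel depends on $Y$ only.

If $T=\Pi Y$ at $u=0$, then $\sqrt n(\hat w_n-\hat w^{\rm IEO})\to0$ in probability along the subsequence. By contiguity this holds under every $Q_u^n$, so the limit laws agree. ∎

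### Proof of Theorem 1

The stated rule has limiting error $S-UMY=N+(I-UM)D-UM\mu$. This proves sufficiency.

For necessity, write $\Delta=BB^\top$ with $B$ of full column rank, and $\mu=B\vartheta$. Observing $Y$ is equivalent to observing $x\sim\mathcal N(\vartheta,I)$. By Lemma 1(ii), $\xi_u$ is the error of a randomized estimator of $J\beta+B\vartheta$ based on $(Z+\mathcal I\beta,x)$.

Take independent priors $\beta\sim\mathcal N(0,\tau\mathcal I^{-1})$ and $\vartheta\sim\mathcal N(0,\Sigma)$, with $\Sigma\succeq0$. The posterior mean of $B\vartheta$ is $F_\Sigma x$, where $F_\Sigma=B\Sigma(I+\Sigma)^{-1}$. The Bayes risk is

$$\frac\tau{1+\tau}\operatorname{tr}A+\|F_\Sigma\|_F^2+\operatorname{tr}\big((B-F_\Sigma)\Sigma(B-F_\Sigma)^\top\big).$$

By hypothesis it is at most $v+\operatorname{tr}(MB\Sigma B^\top M^\top)$. Let $\tau\to\infty$ and note that $\|F_\Sigma\|_F\le\|B\|_F$. We get

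$$\sup_{\Sigma\succeq0}\ \min_{\|F\|_F\le\|B\|_F}\Big\{\|F\|_F^2+\operatorname{tr}\Sigma\big[(B-F)^\top(B-F)-B^\top M^\top MB\big]\Big\}\le v-\operatorname{tr}A .$$

The objective is continuous, convex in $F$ and affine in $\Sigma$, and $F$ ranges over a compact convex set. The minimax theorem lets us exchange the two operations. So some $F$ satisfies

$$\|F\|_F^2\le v-\operatorname{tr}A,\qquad(B-F)^\top(B-F)\preceq B^\top M^\top MB .$$

By the second inequality, $MBy\mapsto(B-F)y$ is a well-defined contraction on $\operatorname{col}(MB)$. Extend it by zero on the orthogonal complement, and call the result $U$. Then $F=(I-UM)B$, which gives $v\ge v^*(M)$. ∎

### Proof of Theorem 2

By Lemma 1, $2\mathbb E\mathbb G_u^{\rm IEO}=p^2+|\Pi_\perp\mu|^2$.

(i) The limiting error of (2) is

$$S-W\Pi_\perp Y=(I-W\Pi_\perp)S-W\Pi_\perp\mu .$$

The three inequalities follow from (1).

For the plug-in statement, we first show that all minimizers agree on $\operatorname{col}(\Pi_\perp C^{1/2})$. If two did not, strict convexity would make the second term of (1) smaller than $\kappa^*$ at their midpoint. Shrinking the midpoint slightly would then make both terms smaller than $\kappa^*$, which is impossible.

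The objective of (1) is jointly continuous in $(W,C,\Pi)$ and is at least $\|W\|^2$. Hence an estimated minimizer approaches the set of true minimizers in probability. The limit $-\Pi_\perp Y$ of $\sqrt nV^{1/2}(\hat w^{\rm IEO}-\hat w^{\rm SAA})$ lies in $\operatorname{col}(\Pi_\perp C^{1/2})$. By contiguity and Slutsky's lemma, the plug-in rule has the same limit as (2).

(ii) Suppose that a factor $\kappa$ is achievable. Apply Theorem 1 with $v=\kappa p^2$ and $M=\sqrt\kappa\,\Pi_\perp$, and put $W=\sqrt\kappa\,U$. Then $\|W\|^2\le\kappa$. Since $\Pi_\perp A=0$,

$$\|(I-W\Pi_\perp)C^{1/2}\|_F^2=\operatorname{tr}A+\|(I-W\Pi_\perp)\Delta^{1/2}\|_F^2\le\kappa p^2 .$$

Thus $\kappa\ge\kappa^*$.

(iii) At a minimizer, the triangle inequality gives

$$\sqrt{\kappa^*}\,p\ge\|C^{1/2}\|_F-\|W\|\,\|\Pi_\perp C^{1/2}\|_F\ge\sqrt{p^2+q^2}-\sqrt{\kappa^*}\,q .$$

This proves the lower bounds.

For the upper bound, put $\tau=\operatorname{tr}C=p^2+q^2$, $B=\Pi C\Pi_\perp$ and $x=\|B\|_F^2/\tau^2$. In an orthonormal basis adapted to $\Pi$, we have $C_{ij}^2\le C_{ii}C_{jj}$. Hence $\|B\|_F\le pq$ and $x\le1/4$.

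Take $W=(1-x)\Pi_\perp+B/\tau$. The two summands have orthogonal ranges, so $\|W\|^2\le(1-x)^2+x\le1-\frac34x$. Also $(I-W\Pi_\perp)S=\Pi S-BS/\tau+x\Pi_\perp S$. Its second moment is at most

$$p^2-2x\tau+xq^2+x^2q^2\le p^2-\tfrac34x\tau\le p^2\big(1-\tfrac34x\big).$$

This proves the upper bound, and shows that $\kappa^*<1$ when $C\Pi\ne\Pi C$.

If $C\Pi=\Pi C$, then $\Pi S$ and $\Pi_\perp S$ are independent. So $\mathbb E|\Pi S+(I-W)\Pi_\perp S|^2\ge p^2$ for every $W$, and $\kappa^*=1$. Sharpness of $1/2$ is Example 2. ∎

### Proof of Theorem 3(i)

Both constructions use orthonormal eigenvectors $e_0\in\mathcal T$ and $e_1,\dots,e_m\in\mathcal L$ of $\Pi C\Pi$. Their eigenvalues $\lambda_i$ are positive because $\Pi C\Pi\succeq A$. Put $X_i=e_i^\top S$, and let $X'$ collect the remaining coordinates of $\Pi S$ in an eigenbasis. Then $X$ is as in Lemma 2 and is independent of $X'$.

We will have

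$$|\xi_u^{\rm IEO}|^2=|X|^2+|X'|^2+|\Pi_\perp\mu|^2,\qquad|\xi_u|^2=\Psi+|X'|^2+|\Pi_\perp\mu|^2$$

for a random variable $\Psi$. It suffices to prove that, conditionally on $X'$,

$$\mathbb P(\Psi\le r^2,\ \sigma X_0>0)>\tfrac12\mathbb P(|X|\le r)\qquad\text{for all }r>0,\ \sigma=\pm1\text{ and }\mu.\tag{6}$$

Indeed, sum over $\sigma$ and take $r^2=2t-|\Pi_\perp\mu|^2-|X'|^2$. This quantity is positive with positive probability. When it is not, the conditional probability for IEO is zero.

Below, $R$ is a large constant, and $c,K$ do not depend on $R$, $r$ or $\mu$. Regularity holds because the limit $\xi_u^{\rm IEO}+\Gamma(Y)$ depends on $u$ only through $\mu$.

**Condition (a).** Let $e_1,\dots,e_m$ be an eigenbasis of $\mathcal L$ with $\Pi_\perp\Delta e_1\ne0$. Put $f=\Pi_\perp\Delta e_1/|\Pi_\perp\Delta e_1|$. Choose $e_0$ parallel to the projection of $Cf$ on $\mathcal T$, or arbitrarily in $\mathcal T$ if that projection is zero. Gaussian regression of $f^\top D=f^\top S$ on $\Pi S$ gives

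$$y:=f^\top Y=\nu+kX_0+\chi,\qquad\nu=f^\top\mu,\qquad\chi=\sum_{i=1}^mk_iX_i+k_*\eta .$$

Here $\eta$ is standard normal and independent of $\Pi S$, and $k_1=f^\top\Delta e_1/\lambda_1>0$. Define

$$g(y)=-R^{-2}\tanh(y/R),\qquad h(y)=\operatorname{sgn}(y)\min\{(|y|-R)_+,1\},$$

$$\Gamma(Y)=g(y)e_1+h(y)(f-ke_0).$$

With $v=(0,g(y),0,\dots,0)$, expanding the square gives

$$\Psi=|X+v|^2+\Xi,\qquad\Xi=-2h(y)(y-\chi)+(1+k^2)h(y)^2\le|h(y)|\,(-2R+2|\chi|+1+k^2).$$

Fix $\epsilon>0$ so small that $|\chi|+|k||\zeta|\le R/4$ on the event $\mathcal E=\{|\zeta|\le\epsilon R\}$. For large $R$,

$$\Xi\le-R|h(y)|\quad\text{and}\quad|X+v|^2\le|X|^2+1\qquad\text{on }\mathcal E.\tag{7}$$

We need two bounds off $\mathcal E$:

$$\mathbb P(\mathcal E^c,\ \Psi>r^2)\le Ke^{-cR^2}\,\mathbb P(|X_0|>r)\qquad(r>0),\tag{8}$$

$$\mathbb P(\mathcal E^c,\ |X+v|\le r)\le Ke^{-cR^2}r^{m+1}\qquad(r\le1).\tag{9}$$

For (8), note that $\Psi\le X_0^2+b(\zeta)$ everywhere, with $b(\zeta)=|\tilde X|^2+K(1+|\zeta|)$. Fix $\lambda'\in(\max_{i\ge1}\lambda_i,\lambda_0)$. For $t\ge0$, $\mathbb P(X_0^2>t)$ is within constant factors of $(1+t)^{-1/2}e^{-t/(2\lambda_0)}$. Hence $\mathbb P(X_0^2>r^2-b)\le Ke^{b/(2\lambda')}\mathbb P(X_0^2>r^2)$ for all $b\ge0$. Now condition on $\zeta$ and use $\mathbb E[e^{b(\zeta)/(2\lambda')};\mathcal E^c]\le Ke^{-cR^2}$.

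The event in (9) forces $|X|\le2$, and so $|\eta|>\epsilon R-2$. For fixed $\eta$, the map $X\mapsto X+v$ is injective with Jacobian at least $1/2$. Its image therefore has a bounded density, which gives (9).

Put $y^*=\nu+k\sigma r$. There are two cases.

*Case $|y^*|\le3R$.* Lemma 2 applies with $\delta=KR^{-2}$, and $-\partial_1v_1(x^*)=k_1R^{-3}\operatorname{sech}^2(y^*/R)\ge cR^{-3}$. By (7), the event $\{|X+v|\le r,\ \Psi>r^2\}$ lies in $\mathcal E^c$. By (8) for $r>1$ and (9) for $r\le1$, its probability is at most $Ke^{-cR^2}a(r)$. So the left side of (6) exceeds the right side by at least

$$a(r)\big(cR^{-3}-KR^{-4}-Ke^{-cR^2}\big),$$

which is positive for large $R$.

*Case $|y^*|>3R$.* We claim that $\Psi\le r^2$ on $\mathcal E\cap\{\sigma X_0>0,\ |X|^2\le r^2+1\}$. If $|X|^2\le r^2-1$, this follows from (7). Otherwise,

$$|X_0-\sigma r|\le|X_0^2-r^2|^{1/2}\le1+|\zeta|,$$

so $|y-y^*|\le R$ and $|h(y)|=1$. Then (7) gives $\Psi\le r^2+2-R\le r^2$, proving the claim.

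By the claim and (8), the left side of (6) exceeds the right side by at least

$$\tfrac12\mathbb P(r^2<|X|^2\le r^2+1)-Ke^{-cR^2}\mathbb P(|X_0|>r).$$

The first probability is at least $\mathbb P(r^2<X_0^2\le r^2+\frac12)\,\mathbb P(|\tilde X|^2\le\frac12)\ge c\,\mathbb P(|X_0|>r)$. Thus (6) holds for large $R$ in this case too.

**Condition (b).** Take $m=3$. Choose $e_1,e_2,e_3$ from an eigenbasis of $\mathcal L$ so that the vectors $\Delta e_i$ are linearly independent. With $E=[e_1\ e_2\ e_3]$, the matrix $E^\top\Delta E$ is invertible. Let $\gamma$ come from Lemma 3, with $M$ the ratio of the upper and lower weight constants in Lemma 2. Define

$$y=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)(E^\top\Delta E)^{-1}E^\top Y,\qquad g(y)=-R^{-2}\gamma(y/R),\qquad\Gamma(Y)=Eg(y).$$

Since $\operatorname{cov}(y,\tilde X)=\operatorname{var}\tilde X$, we can write $y=y_0+kX_0+\tilde X$. Here $k\in\mathbb R^3$ is fixed, and $(y_0,X')$ is independent of $X$. Condition on $(y_0,X')$. Then $\Psi=|X+v|^2$ with $v=(0,g(y))$.

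Put $y^*=y_0+k\sigma r$ and $\rho=R+|y^*|$. Since $\rho\le(R+|y|)(1+|y-y^*|)$, Lemma 3 gives

$$\|\nabla^jv\|\le KR^{-1}(R+|y|)^{-1-j}\le KR^{-1}\rho^{-1-j}\ell^{1+j}\qquad(j=0,1,2).$$

As $\rho\ge R$, Lemma 2 applies for large $R$ with $\delta=K/(R\rho)$. The left side of (6) exceeds the right side by at least $a(r)\rho^{-2}(cR^{-1}-KR^{-2})$. The constants do not depend on $y_0$, so (6) holds for large $R$. ∎

### Proof of Theorem 3(ii)

Use Lemma 1(iii) and write $T=\Pi Y+G+H$, with $G\in\operatorname{col}\Pi$ and $H\in\operatorname{col}\Pi_\perp$. The pair $(G,H)$ is drawn from a kernel given $Y$. The hypothesis gives

$$|\Pi S+G|^2+|H-\Pi_\perp\mu|^2\ \preceq_{\rm st}\ |\Pi S|^2+|\Pi_\perp\mu|^2\qquad\text{for all }\mu\in\operatorname{col}\Delta.\tag{10}$$

By Lemma 1(iii), it suffices to show that $G=H=0$ almost surely. Null sets do not depend on $\mu$.

**Step 1: the upper tail forces $G\in\mathcal L$ on $\{H=0\}$.** Suppose not. Then some unit vector $e\in\mathcal T$ has $\mathbb P_0(H=0,\ e^\top G>0)>0$. Hence there are rationals $b<b'$ such that

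$$\mathbb P_0\big(H=0,\ e^\top S\le b,\ e^\top(S+G)>b'\big)>0 .$$

For large $x>0$, take $\mu=-x\Delta e/\lambda_0$. Shift $(N,D)$ by $(xAe/\lambda_0,\,x\Delta e/\lambda_0)$. This adds $x$ to $e^\top S$ and returns $Y$ to its law at $\mu=0$. The Gaussian change of measure gives

$$\begin{aligned}\mathbb P_\mu\big(H=0,\ e^\top(S+G)>x+b'\big)&=e^{-x^2/(2\lambda_0)}\,\mathbb E_0\big[e^{-xe^\top S/\lambda_0};\ H=0,\ e^\top(S+G)>b'\big]\\&\ge c\,e^{-x^2/(2\lambda_0)-xb/\lambda_0}.\end{aligned}$$

By (10), the left side is at most

$$\mathbb P(|\Pi S|>x+b')\le Kx^{d_\theta}e^{-x^2/(2\lambda_0)-xb'/\lambda_0}.$$

These bounds are incompatible as $x\to\infty$.

**Step 2: the lower tail gives a density inequality.** Let $k=\operatorname{rank}(\Delta L)\le2$. Choose a matrix $F$ with $k$ columns in $\mathcal L$ and $F^\top\Delta F=I_k$. Put

$$z=F^\top D,\qquad B=\Delta F,\qquad D^\circ=D-Bz .$$

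Then $z$ is standard normal and independent of $D^\circ$. The coordinates of $z$ span the random variables $\{l^\top D:l\in\mathcal L\}$. So $LD^\circ=0$, that is, $\Pi D^\circ\in\mathcal T$. Because (a) fails, $\Pi_\perp B=0$.

Take $\mu=B\vartheta$ with $\vartheta\in\mathbb R^k$. Then $\Pi_\perp\mu=0$ and $Y=Bx+D^\circ$, where $x=\vartheta+z$. Write $\varphi_A$ for the density of $N$ on $\operatorname{col}\Pi$, and similarly for other centered Gaussian densities.

Compare in (10) the probabilities of being at most $t^2$. Divide by the volume of a $d_\theta$-dimensional ball of radius $t$, and let $t\downarrow0$. Since $N$ is independent of $(D,G,H)$ and $\varphi_A$ is bounded and continuous, bounded convergence gives

$$\mathbb E_\vartheta\big[\mathbf 1_{\{H=0\}}\varphi_A(Bz+\Pi D^\circ+G)\big]\ge\mathbb E\,\varphi_A(Bz+\Pi D^\circ).\tag{11}$$

On $\operatorname{col}\Pi$, put $\Sigma=A+BB^\top=\Pi C\Pi-\operatorname{var}(\Pi D^\circ)$. This matrix is positive definite and leaves $\mathcal T$ and $\mathcal L$ invariant. Put $\varrho=(G^\top\Sigma^{-1}G)^{1/2}$. By Step 1,

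$$\varphi_\Sigma(\Pi D^\circ+G)=\varphi_\Sigma(\Pi D^\circ)\,e^{-\varrho^2/2}\qquad\text{on }\{H=0\}.\tag{12}$$

If $k=0$, then (11) and (12) already force $H=0$ and $G=0$. Assume now that $k\in\{1,2\}$.

**Step 3: averaging over $\vartheta$.** For $j\ge2$, let $h(\vartheta)=\min\{1,(1-\log|\vartheta|/\log j)_+\}$. This function has compact support and equals one on the unit ball. Since $k\le2$, we have $\int|\nabla h|^2\to0$ as $j\to\infty$.

Put $\Sigma_1=I_k-B^\top\Sigma^{-1}B=(I_k+B^\top A^{-1}B)^{-1}$ and $m=h^2*\varphi_{\Sigma_1}$. Factoring the joint density of $(z,N+Bz)$ in two ways gives, for $b\in\operatorname{col}\Pi$,

$$\int h^2(x-z)\,\varphi_{I_k}(z)\,\varphi_A(Bz+b)\,dz=\varphi_\Sigma(b)\,m(x+B^\top\Sigma^{-1}b).$$

Let $x'=x+B^\top\Sigma^{-1}\Pi D^\circ$ and $g=B^\top\Sigma^{-1}G$. Then $|g|\le\varrho$, because $BB^\top\preceq\Sigma$. Integrate (11) against $h^2(\vartheta)\,d\vartheta$ and use (12):

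$$0\le\mathbb E\Big[\varphi_\Sigma(\Pi D^\circ)\int\mathbb E\big[\mathbf 1_{\{H=0\}}e^{-\varrho^2/2}m(x'+g)-m(x')\ \big|\ x,D^\circ\big]\,dx\Big].\tag{13}$$

Define

$$\bar m(x)=\sup_{y\in\mathbb R^k}e^{-|y|^2/4}\,\big(|\nabla h|^2*\varphi_{\Sigma_1}\big)(x+y).$$

The function $x\mapsto\sup_ye^{-|y|^2/4}\varphi_{\Sigma_1}(x+y)$ is integrable, so $\int\bar m\le K\int|\nabla h|^2$.

Cauchy–Schwarz gives $|\nabla\sqrt m|^2\le|\nabla h|^2*\varphi_{\Sigma_1}$. Integrating along the segment from $x'$ to $x'+g$ yields

$$\sqrt{m(x'+g)}\le\sqrt{m(x')}+\varrho\,e^{\varrho^2/8}\sqrt{\bar m(x')}.$$

A second use of Cauchy–Schwarz, with $1+\varrho^2/4\le e^{\varrho^2/4}$, gives

$$e^{-\varrho^2/2}m(x'+g)\le e^{-\varrho^2/4}m(x')+4\bar m(x').$$

Substituting into (13), we find

$$\mathbb E\Big[\varphi_\Sigma(\Pi D^\circ)\int m(x')\,\mathbb E\big[1-\mathbf 1_{\{H=0\}}e^{-\varrho^2/4}\ \big|\ x,D^\circ\big]\,dx\Big]\le K\int|\nabla h|^2 .$$

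The integrand is nonnegative. Moreover, $m\ge\mathbf 1_{\{|\vartheta|\le1\}}*\varphi_{\Sigma_1}$, which is positive everywhere and does not depend on $j$. Letting $j\to\infty$ shows that $H=0$ and $\varrho=0$ almost surely. Hence $G=H=0$. ∎
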